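\documentclass[11pt,a4paper,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\re}{\operatorname{Re}}
\def\ex{{\rm E\,}}
\def\var{\mathop{\rm Var}\nolimits}

\begin{document}
\title{Asymptotic normality of the Gaussian deconvolution experiment: sharp conditions on the error variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that we observe $X_i=Y_i+\sigma_nZ_i,$ $i=1,\ldots,n,$ where the $Y$'s are i.i.d.\ with an unknown distribution $F,$ the $Z$'s are independent standard normal errors, and $\sigma_n>0$ is known, bounded and allowed to vanish. We determine when the whole experiment, rather than a single estimator, is asymptotically normal, i.e.\ asymptotically equivalent in Le Cam's sense to a Gaussian white noise model. No smoothness of $F$ is assumed. If $F$ ranges over all distributions on an interval of length $\ell,$ equivalence holds if and only if $\liminf\sigma_n^2\log n\geq2\ell^2.$ For all distributions on the line with $P(|Y|>t)\leq2e^{-t^2/(2s^2)},$ it holds if and only if $\liminf\sigma_n^2\geq3s^2.$ For all densities on the line within a fixed factor $L>1$ of a given normal density, it holds if and only if $\sigma_n^2\log n\to\infty.$ When these conditions fail, no sequence of Gaussian shift experiments approximates the model. The first two thresholds persist in every fixed dimension, with a compact convex set of diameter $\ell$ replacing the interval, although there we leave the case of equality open. For such a set the Le Cam distance is $n^{-1/2+o(1)}$ if and only if $\sigma_n^2\log n\to\infty.$

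\medskip
{\sl Running title:} Normality of the deconvolution experiment
\end{abstract}
\newpage

\section{Introduction}

In the deconvolution problem one wants to draw inference on the distribution $F$ of i.i.d.\ random variables $Y_1,\ldots,Y_n,$ which can be measured only with an error. We study normal errors, so that the data are
\begin{equation}
\label{model}
X_i=Y_i+\sigma_nZ_i,\qquad i=1,\ldots,n.
\end{equation}
The variables take values in $\R^d,$ with $d$ fixed. The $Z$'s are i.i.d.\ with the standard normal density $k$ and are independent of the $Y$'s. Throughout, $\sigma_n$ is a known, positive and bounded sequence. The density of $X_i$ is
\begin{equation*}
g_F(x)=\int\sigma_n^{-d}k\Big(\frac{x-y}{\sigma_n}\Big)F(dy).
\end{equation*}

Letting $\sigma_n$ tend to zero was suggested by \citet{fan} and \citet{delaigle} as a way of describing data with little noise; see \citet{durot} for recent minimax bounds. \citet{vanes} proved that in this setting the deconvolution kernel density estimator is asymptotically normal at a point. Their limit depends on how $\sigma_n$ compares with the bandwidth $h_n.$ If $\sigma_n/h_n$ has a finite limit, the estimator behaves as in direct density estimation. For normal errors it behaves as it does for fixed $\sigma$ if $\sigma_n^2/h_n\to\infty.$ With the customary choice $h_n\asymp\sigma_n/\sqrt{\log n}$ this condition reads
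\begin{equation}
\label{veg}
\sigma_n^2\log n\to\infty.
\end{equation}

A limit theorem of this kind concerns one estimator, one point and one density. It leads to a more basic question: at which noise levels is the deconvolution problem itself asymptotically normal? Le Cam's theory gives this a precise meaning. The deficiency of an experiment $(P_F)$ with respect to $(Q_F)$ is $\inf_T\sup_F\|TP_F-Q_F\|,$ where $T$ runs over Markov kernels and $\|P-Q\|=\sup_B|P(B)-Q(B)|.$ The Le Cam distance $\Delta$ is the larger of the two deficiencies. For any loss with values in $[0,1],$ every procedure in one experiment has a counterpart in the other whose risk is larger by at most $\Delta,$ see \citet{lecam}. Let $\cE_n$ be the experiment \eqref{model}, with $F$ in a class $\cP,$ and let $\cW_n$ be the experiment of observing
\begin{equation}
\label{wn}
dU(x)=2\sqrt{g_F(x)}\,dx+n^{-1/2}dW(x),\qquad x\in\R^d,
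\end{equation}
where $dW$ is Gaussian white noise. We ask when $\Delta_n=\Delta(\cE_n,\cW_n)$ tends to zero.

For direct observations from a density on $[0,1],$ \citet{nussbaum} proved such an equivalence for densities that are bounded away from zero and lie in a H\"older ball of exponent larger than $1/2.$ Explicit randomisations were given by \citet{carter} and \citet{brown}. \citet{ray1,ray2} relaxed the lower bound and showed that equivalence breaks down when the densities become too small. This is the obstacle here. However smooth $g_F$ is, it decays to zero. Every sample therefore has an edge, where a few observations form an approximate Poisson process and no normal approximation is available. It is also known that the edge can matter. In testing $\delta_0$ against $(1-\epsilon)\delta_0+\epsilon\delta_\mu$ with $\sigma_n=1,$ the limit of the log-likelihood ratio ceases to be normal once $\mu$ exceeds $\sqrt{(\log n)/2}$ by a constant factor, see \citet{ingster} and cf.\ \citet{donoho}.

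We obtain necessary and sufficient conditions for equivalence in three families of classes on the line. For all distributions on an interval, and for all distributions obeying a log-concave tail bound, the two-point example turns out to be the only obstruction. As soon as it is excluded, the entire nonparametric experiment is asymptotically normal. Strictly above the threshold we obtain a polynomial rate in every fixed dimension. For densities within a constant factor of a regular symmetric log-concave density, equivalence holds exactly when the noise is of larger order than the gap between the largest $Y$'s. Condition \eqref{veg} acquires two meanings that do not involve any estimator. It characterises equivalence for densities within a constant factor of a normal one, and it characterises the rate $\Delta_n=n^{-1/2+o(1)}$ for distributions on a compact convex set. We do not know of an earlier equivalence theorem for the class of all distributions on a compact set, even with fixed $\sigma.$

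Our lower bounds for the first two families use Ingster's alternatives. The upper bounds use the localisation and coupling method of \citet{nussbaum} and the binning of \citet{carter}. The new step is to show that, for arbitrary $F$ in the class, the density at the edge of the sample can be predicted from the bulk, so that the extreme observations carry no information. One form of this, Lemma \ref{ratio}, bounds the ratio of two normal mixtures pointwise when their Hellinger distance is small. The closest result of this type that we know is the comparison of Kullback--Leibler and Hellinger distances in \citet{jia}.

The theorems are stated in Section \ref{results} and illustrated in Section \ref{examples}. Section \ref{proofs} contains the proofs.

\section{Results}
\label{results}

Failure of \eqref{wn} might leave room for some other normal approximation. To exclude this, let $P_F^n$ be the law of the sample and put
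\begin{equation*}
\Delta_n^*=\sup_{F_0,F_1\in\cP}\ \inf_{m\geq0}\Delta\big((P_{F_0}^n,P_{F_1}^n),\,(N(0,1),N(m,1))\big).
\end{equation*}
A Gaussian shift experiment consists of observing an arbitrary Hilbert space valued function of the parameter in standard white noise. Its restriction to two parameter values is equivalent to a pair $(N(0,1),N(m,1)).$ Hence $\Delta_n^*$ is a lower bound for the distance from $\cE_n$ to every Gaussian shift experiment. In particular, $\Delta_n^*\leq\Delta_n.$

\subsection{The case of bounded support or light tails}

We start with classes that restrict only the spread of $F.$

\bigskip

{\bf Assumption A.} The class $\cP$ and the numbers $\ell_n$ are of one of two types.

(i) $\cP$ consists of all distributions on a compact convex set $K\subset\R^d$ of diameter $\ell>0,$ and $\ell_n=\ell.$

(ii) $\cP$ consists of all distributions on $\R^d$ with $F(|y|>t)\leq Le^{-\psi(t)}$ for all $t\geq0.$ Here $L>1,$ and $\psi:[0,\infty)\to[0,\infty)$ is convex and strictly increasing with $\psi(0)=0.$ The number $\ell_n$ solves $\psi(\ell_n)=\frac34\log n.$

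\bigskip

The relevant measure of the noise level is
\begin{equation*}
\tau_n=\frac{\sigma_n^2\log n}{\ell_n^2}.
\end{equation*}

\begin{theorem}
\label{thm1}
Let Assumption A hold with $d=1.$ Then the following are equivalent:
\begin{equation*}
{\rm(a)}\ \ \liminf_{n\to\infty}\tau_n\geq2;\qquad{\rm(b)}\ \ \Delta_n\to0;\qquad{\rm(c)}\ \ \Delta_n^*\to0.
\end{equation*}
\end{theorem}

The classes contain discrete and singular distributions, but these are not the cause of the threshold. Shrinking $F$ slightly and convolving it with a narrow bump keeps it in $\cP$ and changes $g_F$ arbitrarily little in $L_1.$ So the theorem is unchanged if we retain only the members of $\cP$ that have a smooth density.

The next theorem gives rates and covers all dimensions.

\begin{theorem}
\label{thm2}
Let Assumption A hold with any fixed $d\geq1.$

{\rm(a)} If $\liminf\tau_n>2,$ then $\Delta_n=O(n^{-c})$ for some $c>0.$

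{\rm(b)} If $\liminf\tau_n<2,$ then $\limsup\Delta_n^*>0.$

{\rm(c)} We always have $\Delta_n^*\geq n^{-1/2-o(1)}.$ Moreover, $\Delta_n=n^{-1/2+o(1)}$ if and only if $\tau_n\to\infty.$
\end{theorem}

For $d\geq2$ we do not settle the case $\liminf\tau_n=2.$

The constant has the following informal explanation. The largest errors in the sample have size $\sigma_n\sqrt{2\log n}.$ Consider a part of $F$ that needs a fraction $v\leq1$ of this error to reach the edge of the sample. At distance $t$ inside the edge, in suitable units, its contribution to $g_F$ has grown by the factor $e^{vt}.$ The sampling fluctuations have grown by at most $e^{t/2}.$ Thus this part can be measured in the bulk if $v\geq1/2,$ and $\tau_n\geq2$ ensures that no smaller $v$ occurs. The proofs must also deal with cancellation between different parts of two competing distributions.

\subsection{The case of densities with prescribed tails}

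If the tails of $F$ are known up to a constant factor, much less noise may suffice.

\bigskip

{\bf Assumption B.}

(i) $d=1,$ and $f_0$ is a positive, symmetric and log-concave density.

(ii) If $\int_{y_n}^\infty f_0=1/n$ and $\omega_n=1/(nf_0(y_n)),$ then $y_n/\omega_n=O(\log n).$

(iii) $\cP$ consists of all densities $f$ with $L^{-1}f_0\leq f\leq Lf_0,$ where $L>1.$

\bigskip

Conditions (i) and (ii) hold for centred normal densities and for densities proportional to $\exp(-|y|^\gamma)$ with $\gamma\geq1.$ For these, $\omega_n$ is the order of the gap between the two largest values in a sample of size $n$ from $f_0.$

\begin{theorem}
\label{thm3}
Let Assumption B hold. Then the following are equivalent:
\begin{equation*}
{\rm(a)}\ \ \sigma_n/\omega_n\to\infty;\qquad{\rm(b)}\ \ \Delta_n\to0;\qquad{\rm(c)}\ \ \Delta_n^*\to0.
\end{equation*}
\end{theorem}

In summary, for these classes on the line the full experiment is asymptotically normal as soon as all tests between two simple hypotheses are. In each case this requires a definite minimal amount of noise.

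\section{Examples}
\label{examples}

First let $\sigma_n=\sigma$ be fixed and let Assumption A (i) hold. This is the nonparametric normal mixture model with bounded means. It contains finite mixtures with any number of components, including those whose components merge or whose weights vanish. Theorem \ref{thm2} gives $\Delta_n=n^{-1/2+o(1)}.$ For instance, writing $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$ and $\Phi$ for the standard normal distribution function, we obtain
\begin{equation*}
\sup_{F,G\in\cP}\Big|\,\|P_F^n-P_G^n\|-\big(2\Phi(\sqrt nH(g_F,g_G))-1\big)\Big|\leq2\Delta_n=n^{-1/2+o(1)}.
\end{equation*}
The same is true for all $\sigma_n$ satisfying \eqref{veg}.

Next let $d=1$ and $\psi(t)=t^2/(2s^2).$ Then $\ell_n^2=\frac32s^2\log n,$ and equivalence holds if and only if $\liminf\sigma_n^2\geq3s^2.$ There is thus a transition even for fixed $\sigma,$ at a noise-to-signal ratio $\sigma^2/s^2$ of $300\%.$ For $\psi(t)=t^\gamma$ with $\gamma\geq1$ the critical variance is $2(3/4)^{2/\gamma}(\log n)^{2/\gamma-1}.$ It vanishes if $\gamma>2,$ while for $\gamma<2$ no bounded noise level suffices.

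Finally, let $f_0$ in Assumption B be the standard normal density. Then $\omega_n\sim(2\log n)^{-1/2},$ so that equivalence holds if and only if \eqref{veg} does. \citet{vanes} ran simulations with this target density, $n=10^5$ and $\sigma_n=0.1,$ $1$ and $2.$ Here $\omega_n\approx0.22,$ so that $\sigma_n/\omega_n$ is about $0.45,$ $4.5$ and $9.$ Their noise levels therefore lie on both sides of the scale identified in Theorem \ref{thm3}.

\section{Proofs}
\label{proofs}

We divide the observations by $\sigma_n$ and rescale \eqref{wn} accordingly. Thus from now on $g_F=F*k,$ and $\cP$ is the rescaled class, which depends on $n.$ By $\cE_m$ and $\cW_m$ we mean the experiments with this same class and sample size $m.$ All estimates hold for large $n,$ uniformly over $\cP.$ Positive constants are denoted by $c$ and $C,$ and $x\lesssim y$ means $x\leq(\log n)^Cy.$ Put
\begin{equation*}
a=\sqrt{2\log n},\qquad\text{so that}\qquad k(x)=(2\pi)^{-d/2}n^{-|x|^2/a^2}.
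\end{equation*}

Under Assumption A let $M=\ell_n/\sigma_n=a/\sqrt{2\tau_n}.$ In case (i) we may suppose that $0\in K,$ and that $K$ is symmetric if $d=1.$ In case (ii), convexity of $\psi$ and $\ell_n\to\infty$ give
\begin{equation}
\label{tail}
F(|y|>tM)\leq Ln^{-3t/4}\quad(t\geq1),\qquad F(|y|\leq o(M))\geq1/2.
\end{equation}
In both cases $F(|y|>9M)\leq n^{-6}.$ In both cases, again by convexity, $\cP$ contains a pair
\begin{equation}
\label{pair}
F_0=\delta_{y_0},\quad F_1=(1-\epsilon)\delta_{y_0}+\epsilon\delta_{y_1},\quad|y_1-y_0|=\mu,\qquad\text{if }\mu\leq M,\ \epsilon\leq n^{-3\mu/(4M)}.
\end{equation}
We abbreviate $g_{F_i}$ to $g_i.$ We often use that replacing a density $g$ by $g'$ changes the law of the data by at most
\begin{equation}
\label{tv}
\sqrt nH(g,g')\leq(n\|g-g'\|_1)^{1/2}
\end{equation}
in total variation. This holds for a sample of size $n,$ for \eqref{wn}, and for a Poisson process with intensity $ng.$ In the last two cases $g$ and $g'$ need not integrate to one.

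The first lemma yields all our lower bounds. It exploits the fact that a pair of normal shifts is symmetric in its two members.

\begin{lemma}
\label{skew}
Let $j\geq0$ be an integer and let $F_0,F_1\in\cP$ satisfy $nH^2(g_0,g_1)\leq C.$ Suppose that $\int g_1^{j+1}g_0^{-j}$ and $\int g_0^{j+1}g_1^{-j}$ are at most $1+C/n,$ which is automatic for $j=0.$ Then, with $C'$ depending only on $C$ and $j,$
\begin{equation*}
S:=n\int(g_1^{1/3}-g_0^{1/3})^3\leq C'(\Delta_n^*)^{(3j+1)/(3j+3)}.
\end{equation*}
\end{lemma}

\begin{proof}
We may assume $S>0.$ Put $\rho_1=\int g_1^{1/3}g_0^{2/3}$ and $\rho_2=\int g_1^{2/3}g_0^{1/3}.$ Then $S=3n(\rho_1-\rho_2),$ and $\rho_2\geq(1-H^2(g_0,g_1)/2)^{4/3}$ by Jensen's inequality. Hence $\rho_1^n-\rho_2^n\geq cS.$

Let $P=P_{F_1}^n,$ $Q=P_{F_0}^n$ and $m_{PQ}(t)=\int\min(dP,t\,dQ).$ By Fubini's theorem
\begin{equation*}
\rho_1^n-\rho_2^n=\frac29\int_0^\infty t^{-5/3}\big(m_{PQ}(t)-m_{QP}(t)\big)dt.
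\end{equation*}
The ratio $m_{PQ}(t)/(1+t)$ is a Bayes risk of testing, and $m_{PQ}=m_{QP}$ for two normal shifts. So the difference in the integrand is at most $2(1+t)\Delta_n^*.$ By Markov's inequality and the moment conditions, both $m_{PQ}(t)$ and $m_{QP}(t)$ are within $C\min(t^{j+1},t^{-j})$ of $\min(1,t).$ Use the first bound on $[1/T,T]$ and the second elsewhere. This gives $S\leq C(\Delta_n^*T^{2/3}+T^{-j-1/3})$ for all $T\geq1,$ and we optimise over $T.$
\end{proof}

For even $q,$ Fourier inversion bounds every directional derivative of $g_F$ of order $q$ by $(q-1)!!\leq\sqrt{q!}.$ Let $q$ be the least even integer exceeding $4e^2\log^2n.$ Then, for any $F$ and any centre $x_0,$ the Taylor polynomial $p_F$ of $g_F$ of degree $q-1$ satisfies
\begin{equation}
\label{taylor}
|g_F(x)-p_F(x)|\leq(2\log n)^q/\sqrt{q!}\leq n^{-6}\qquad\text{for }|x-x_0|\leq2\log n.
\end{equation}
This leads to the following standard reduction; cf.\ \citet{ghosal} for entropy bounds for normal mixtures. Put $A=(\log n)^{2d+2}.$

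\begin{lemma}
\label{net}
Suppose that $F(|y|>\log n)\leq n^{-6}$ for all $F\in\cP.$ There is a finite set $\cN\subset\cP$ with the following properties. Every $g_F$ with $F\in\cP$ is within $n^{-5}$ in $L_1$ of some $g_G$ with $G\in\cN.$ The maximum likelihood estimator $\hat F$ over $\cN,$ in $\cE_m$ or $\cW_m$ with $m\geq n/3,$ satisfies
\begin{equation}
\label{mle}
P_F\big(nH^2(g_{\hat F},g_F)>A\big)\leq1/n,\qquad F\in\cN.
\end{equation}
Furthermore, $\cE_n$ is asymptotically equivalent to observing a Poisson process with intensity $ng_F.$
\end{lemma}

\begin{proof}
Each $g_F$ has mass at most $2n^{-6}$ outside $B=\{|x|\leq2\log n\}.$ The polynomials $p_F$ with centre $0$ are bounded by $2$ on $B$ and lie in a space of dimension at most $q^d.$ They can thus be divided into $(Cn^6)^{q^d}$ groups of diameter $n^{-6}$ in the supremum norm on $B.$ Choosing one $F$ from each group gives $\cN,$ with $\log|\cN|=o(A).$ In both experiments $P_F(\hat F=G)$ is at most the Hellinger affinity, which is at most $\exp(-mH^2(g_F,g_G)/2).$ A union bound proves \eqref{mle}.

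By \eqref{tv}, replacing $\cP$ by $\cN$ changes the Le Cam distances in question by at most $2n^{-2}.$ To pass between sample sizes $n$ and $N\sim\mathrm{Poisson}(n),$ in either direction, discard surplus observations or draw the missing ones from $g_{\hat F}.$ The error is at most $\ex(|N-n|A/n)^{1/2}+o(1),$ which tends to zero.
\end{proof}

The next lemma shows that an observation near the edge of the sample must contain a large error.

\begin{lemma}
\label{edge}
Let Assumption A hold. Suppose that $\limsup M/a\leq\theta,$ where $0<\theta\leq1/2,$ and let $0<v_0<1-\theta.$ For every sufficiently small $\delta>0$ the following is true. If $g_F(x)\leq n^{-1+\delta}$ for some $F\in\cP,$ then there is a unit vector $e$ such that $v(y)=(x-y)\cdot e/a$ satisfies
\begin{equation}
\label{edgebound}
\int_{\{v(y)<v_0\}}n^{-v(y)_+^2}\,G(dy)\leq n^{-1-2\delta}\qquad\text{for all }G\in\cP.
\end{equation}
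If $d=1,$ one can take $e=\operatorname{sign}x.$
\end{lemma}

\begin{proof}
Take $\delta<1-\theta-v_0.$ In case (i), let $y_0$ be a point of the rescaled set $K$ farthest from $x.$ Since $g_F(x)\geq k(x-y_0),$ we have $|x-y_0|\geq(1-\delta)a.$ With $e$ the direction of $x-y_0,$ we get $v(y)\geq1-\delta-M/a>v_0$ on $K.$ So the integral vanishes.

In case (ii), \eqref{tail} gives $g_F(x)\geq c\exp(-(|x|+o(a))^2/2),$ whence $|x|\geq(1-\delta)a.$ Let $e=x/|x|.$ For $0\leq v\leq v_0$ the inequality $v(y)<v$ implies $|y|>(1-\delta-v)a\geq M.$ Since $3/(4\theta)\geq2-\theta,$ it follows from \eqref{tail} that
\begin{equation*}
G(v(y)<v)\leq n^{-(2-\theta)(1-\delta-v)+o(1)}.
\end{equation*}
Split the range of $v(y)$ into $(-\infty,0)$ and $\lceil\log n\rceil$ equal parts of $[0,v_0).$ Then the integral is at most $n^{-1-\chi+o(1)},$ where
\begin{equation*}
\chi=\min_{0\leq v\leq v_0}\{v^2+(2-\theta)(1-\delta-v)-1\}\geq(1-v_0)(1-\theta-v_0)-2\delta.
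\end{equation*}
This exceeds $2\delta$ when $\delta$ is small.
\end{proof}

The following three lemmas provide the randomisations for Theorems \ref{thm1} and \ref{thm3}. For an intensity $\lambda$ we compare the Poisson process with that intensity and the Gaussian process $2\sqrt{\lambda(t)}\,dt+dW(t).$ The first lemma is a version of the construction in \citet{carter}.

\begin{lemma}
\label{cell}
For each integer $m\geq1$ there are Markov kernels in both directions between the two processes on $[0,1],$ not depending on $\lambda,$ with the following property. If $\lambda>0,$ $|\lambda'|+|\lambda''|\leq C\lambda$ and $\bar\lambda=\int_0^1\lambda,$ then both have total variation error at most $C'(m^2/\bar\lambda+\bar\lambda/m^3)^{1/2}.$
\end{lemma}

\begin{proof}
Note that $\lambda\asymp\bar\lambda$ on $[0,1].$ Divide the interval into $m$ equal bins $B_i.$ Let $\chi_i$ equal one at the midpoint of $B_i$ and zero at the other midpoints. Make it linear between midpoints and constant on the two outer half-bins. Then $\sum\chi_i=1$ and $\int\chi_i=1/m.$ The operator $\Pi u=\sum_im\chi_i\int_{B_i}u$ is a contraction of $L_2$ by Jensen's inequality, and
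\begin{equation*}
\|\Pi u-u\|_2^2\leq Cm^{-3}(\|u'\|_\infty^2+\|u''\|_\infty^2).
\end{equation*}
Given the Poisson counts in the bins, scatter the points of bin $i$ with density $m\chi_i.$ This yields a Poisson process with intensity $\Pi\lambda.$ Given the Gaussian increments over the bins, form the image of the observation under $\Pi$ and add independent Gaussian noise with covariance operator $I-\Pi\Pi^*.$ This yields the drift $\Pi(2\sqrt\lambda)$ in white noise. Thus each process can be recovered from its binned version with error $C(\bar\lambda/m^3)^{1/2}.$

The normalised increments are independent and normal with unit variance. Their means differ from $2(\int_{B_i}\lambda)^{1/2}$ by at most $C\bar\lambda^{1/2}m^{-5/2}.$ We now use Theorem 4 of \citet{brown}: if $N$ is Poisson with mean $\mu$ and $U$ is independent and uniform on $[-1/2,1/2),$ then the squared Hellinger distance between the law of $2\operatorname{sign}(N+U)|N+U|^{1/2}$ and $N(2\sqrt\mu,1)$ is at most $C/\mu.$ The count can be recovered from this transform. Summing over the bins gives the term $m^2/\bar\lambda.$
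\end{proof}

The next lemma is the extrapolation step. It covers the endpoint $v=1/2,$ which is why equality is allowed in Theorem \ref{thm1}.

\begin{lemma}
\label{weights}
For every continuous $\varphi$ on $[1/2,1]$ and every $\gamma>0$ there is a bounded function $w,$ with compact support in $(-\infty,0],$ such that
\begin{equation*}
\sup_{1/2\leq v\leq1}\Big|\int w(s)e^{-vs}ds-\varphi(v)\Big|\leq\gamma,\qquad\int w(s)^2e^{-s}ds\leq\gamma.
\end{equation*}
\end{lemma}

\begin{proof}
It suffices to show that the pairs $(v\mapsto\int w(s)e^{-vs}ds,\ w)$ are dense in $C[1/2,1]\times L_2((-\infty,0],e^{-s}ds).$ Suppose that a signed measure $\nu$ and an element $h$ of this $L_2$ space annihilate all the pairs. Then $\int e^{-vs}\nu(dv)=-h(s)e^{-s}$ for almost all $s<0.$ Hence
\begin{equation*}
\Psi(t)=\int e^{(v-1/2)t}\nu(dv)
\end{equation*}
belongs to $L_2(0,\infty),$ and its Laplace transform is analytic for $\re z>0.$ For $\re z>1/2$ that transform equals $\int(z-v+1/2)^{-1}\nu(dv).$ So this Cauchy transform extends analytically across $(0,1/2].$ By Stieltjes inversion, $\nu$ vanishes on $(1/2,1].$ Then $\Psi$ is constant and square integrable, so $\nu=0$ and $h=0.$ The Hahn--Banach theorem completes the proof.
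\end{proof}

For a finite measure $\nu$ on $[1/2,1]$ write $\lambda_\nu(s)=\int e^{-vs}\nu(dv).$

\begin{lemma}
\label{scan}
Let $\mathcal L_n$ be classes of positive, integrable and twice continuously differentiable intensities on $[0,\infty),$ and let $t_\lambda=\inf\{t:\lambda(t)\leq1\}.$ Assume the following.

{\rm(i)} For large $n$ and all $\lambda\in\mathcal L_n$ we have $n^{9/10}\leq\lambda(0)\leq n,$ and $|\lambda'|+|\lambda''|\leq C_0\lambda$ on $[0,t_\lambda].$

{\rm(ii)} $\lim_{T\to\infty}\limsup_n\sup_{\lambda\in\mathcal L_n}\int_0^{t_\lambda-T}\lambda^{-1/10}=0.$

{\rm(iii)} For every $T>0,$ with the infimum taken over probability measures on $[1/2,1],$
\begin{equation*}
\sup_{\lambda\in\mathcal L_n}\inf_\nu\int_{-T}^\infty|\lambda(t_\lambda+s)-\lambda_\nu(s)|\,ds\to0.
\end{equation*}
Then the Poisson and Gaussian experiments indexed by $\mathcal L_n$ are asymptotically equivalent.
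\end{lemma}

\begin{proof}
Fix $\epsilon>0,$ and note that $t_\lambda\to\infty$ by (i). Let $N_j$ be the Poisson count in the cell $[j-1,j),$ and let $\mu_j$ be its mean. By Jensen's inequality $\mu_j^{-1/10}\leq\int_{j-1}^j\lambda^{-1/10}.$ So by (ii) we can choose $T_1$ with
\begin{equation}
\label{sum}
\sum_{j\leq t_\lambda-T_1}\mu_j^{-1/10}\leq\epsilon.
\end{equation}
By Chebyshev's inequality, with probability at least $1-4\epsilon,$
\begin{equation}
\label{good}
\mu_j/2\leq N_j\leq2\mu_j\qquad\text{for all }j\leq t_\lambda-T_1.
\end{equation}
Put $N_*=2e^{C_0(T_1+2)},$ and let $J$ be the first $j$ with $N_j\leq N_*.$ By (ii) there is $T_2>T_1$ such that $\mu_j>2N_*$ for $j\leq t_\lambda-T_2.$ By (i), the last index in \eqref{good} has $2\mu_j\leq N_*.$ Thus \eqref{good} implies $t_\lambda-T_2<J\leq t_\lambda-T_1.$

We next predict the intensity beyond $J.$ The set $\mathcal M$ of measures on $[1/2,1]$ with mass at most $e^{T_2}$ is weakly compact, and $\nu\mapsto\lambda_\nu$ is continuous from $\mathcal M$ into $L_1(0,\infty).$ Hence there are $p$ and $\gamma_0>0$ such that $\int_0^\infty|\lambda_\nu-\lambda_{\nu'}|\leq\epsilon$ whenever the moments of orders $0,\ldots,p$ of $\nu,\nu'\in\mathcal M$ differ by at most $2\gamma_0.$ Let $w_i$ be given by Lemma \ref{weights} for $\varphi(v)=v^i$ and a small $\gamma.$ Let $\hat m_{ij}$ be the sum of $w_i(t-j)$ over the points $t$ of the Poisson process. It uses only the data up to time $j.$

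Take $\nu$ from (iii), with $T$ so large that $[-T+T_2,0]$ contains the supports of the $w_i.$ For $t_\lambda-T_2<j\leq t_\lambda$ the measure $\nu_j(dv)=e^{v(t_\lambda-j)}\nu(dv)$ belongs to $\mathcal M,$ and $\lambda(j+\cdot)-\lambda_{\nu_j}\to0$ in $L_1(-T+T_2,\infty).$ Also $\lambda_{\nu_j}(s)\leq e^{T_2}e^{-s}$ for $s\leq0.$ So, as an estimator of the $i$th moment of $\nu_j,$ the statistic $\hat m_{ij}$ has absolute bias and variance at most $e^{T_2}\gamma+o(1).$ There are at most $(p+1)(T_2+1)$ pairs $(i,j).$ For small $\gamma,$ all the errors are therefore at most $\gamma_0$ with probability at least $1-\epsilon.$

Let $\hat\nu\in\mathcal M$ have moments nearest to $(\hat m_{iJ})_{i\leq p}$ in the maximum norm, and put $\hat\lambda(J+s)=\lambda_{\hat\nu}(s).$ Then, with probability at least $1-5\epsilon,$ we have both \eqref{good} and
\begin{equation}
\label{predict}
\int_J^\infty|\hat\lambda-\lambda|\leq2\epsilon.
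\end{equation}

We describe the two randomisations together. One process is the input and the other is the output. The counts $N_j,$ the index $J$ and the estimator $\hat\lambda$ are computed from whichever of them is the point process. For $j=1,2,\ldots,$ convert the input on cell $j$ by Lemma \ref{cell} with $m=\lceil N_{j-1}^{2/5}\rceil,$ where $N_0=n.$ Stop after cell $J,$ and generate the output on $[J,\infty)$ as if $\hat\lambda$ were the true intensity. None of this depends on $\lambda.$

Alongside the output we construct an exact copy of the target process. On each cell, and finally on $[J,\infty),$ give it the true law conditionally on the past and couple it maximally with the output. The copy has the correct law, since $J$ is a stopping time and the target has independent increments. Until the first disagreement, the point process that steers the construction coincides with a true Poisson process. The first cell fails with probability $o(1),$ by (i). A later cell $j\leq t_\lambda-T_1$ with $N_{j-1}\in[\mu_{j-1}/2,2\mu_{j-1}]$ has $m\asymp\mu_j^{2/5},$ and so fails with conditional probability at most $C\mu_j^{-1/10}.$ Under \eqref{predict}, the last step fails with conditional probability at most $\sqrt{2\epsilon},$ by \eqref{tv}. In view of \eqref{sum}, the total error is at most $C\epsilon+\sqrt{2\epsilon}+o(1),$ where $C$ depends only on $C_0.$
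\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
We know that (b) implies (c). We first show that (c) implies (a), by an argument valid for every $d.$ If $\liminf\tau_n<2,$ then along a subsequence $M\geq\theta a$ for some $\theta\in(1/2,1).$ Let $Z$ be a standard normal variable and let $P(Z>z_n)=1/n,$ so that $z_n\sim a.$ Take \eqref{pair} with $\mu=\theta a$ and
\begin{equation*}
\epsilon=e^{\mu^2/2-\mu z_n}=n^{\theta^2-2\theta+o(1)}\leq n^{-3/4}.
\end{equation*}
Under $g_0,$ the variable $r=g_1/g_0-1$ is distributed as $e^{\mu(Z-z_n)}-\epsilon.$ The density of $Z-z_n$ at $t$ is at most $Cz_ne^{-z_nt}/n.$ Therefore
\begin{equation*}
nH^2(g_0,g_1)\leq n\,\ex\min(r^2,|r|)\leq n\epsilon^2+Cz_n\Big(\frac1{2\mu-z_n}+\frac1{z_n-\mu}\Big)\leq C.
\end{equation*}
On the other hand $r\geq-\epsilon$ always, and $r\geq1-\epsilon$ with probability $1/n.$ Hence $S\geq((2-\epsilon)^{1/3}-1)^3-n\epsilon^3\geq c.$ Lemma \ref{skew} with $j=0$ gives $\limsup\Delta_n^*>0.$

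Now assume (a), i.e.\ $\limsup M/a\leq1/2.$ By Lemma \ref{net} we may replace $\cE_n$ by the Poisson experiment. Both it and $\cW_n$ are products of their restrictions to the two half-lines. By symmetry it suffices to verify the conditions of Lemma \ref{scan} for
\begin{equation*}
\lambda(t)=\frac na\,g_F\Big(\frac ta\Big),\qquad t\geq0.
\end{equation*}
Let $\pi_t$ be the conditional law of $V=(x-Y)/a$ given $X=x=t/a.$ Then
\begin{equation}
\label{laplace}
\lambda(t+s)=\lambda(t)\,e^{-s^2/(2a^2)}\int e^{-vs}\pi_t(dv).
\end{equation}
In particular $\lambda'/\lambda=-\ex V$ and $\lambda''/\lambda=\ex V^2-a^{-2},$ with expectations under $\pi_t.$ Since $v^2k(av)\leq4n^{-4}$ for $|v|\geq2,$ we have
\begin{equation}
\label{second}
\ex V^2\leq5\qquad\text{whenever }g_F(x)\geq1/n.
\end{equation}
Moreover $g_F(0)\geq k(M/2)\geq n^{-1/16-o(1)}$ in case (i) of Assumption A, and $g_F(0)\geq n^{-o(1)}$ in case (ii). This proves condition (i).

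Apply Lemma \ref{edge} with $\theta=1/2$ and $v_0=1/3.$ Wherever $1\leq\lambda(t)\leq n^{\delta/2},$ it gives $\pi_t(V<1/3)\leq n^{-2\delta}.$ Together with \eqref{second} this shows that $\lambda'/\lambda\leq-1/4$ there. It follows that
\begin{equation*}
\lambda(t)\geq\min\big(n^{\delta/2},e^{(t_\lambda-t)/4}\big),\qquad0\leq t\leq t_\lambda.
\end{equation*}
Also $g_F(7a)<1/n,$ so $t_\lambda\leq7a^2.$ The integral in condition (ii) is thus at most $7a^2n^{-\delta/20}+40e^{-T/40},$ as required.

For condition (iii), fix $0<\epsilon<1/4$ and take $t=t_\lambda,$ so that $g_F(x)=a/n.$ Let $I=[1/2-\epsilon,1+\epsilon].$ The values $v\notin I$ in \eqref{laplace} contribute
\begin{equation*}
n\int_{\{v(y)\notin I\}}P\big(Z>av(y)-T/a\big)F(dy)
\end{equation*}
to the integral of $\lambda(t_\lambda+s)$ over $s>-T.$ For $v>1+\epsilon$ the probability is at most $n^{-1-\epsilon}.$ For $v<1/2-\epsilon$ it is at most $C_Tn^{-v_+^2},$ and Lemma \ref{edge} applies with $v_0=1/2-\epsilon.$ So this contribution is $o(1).$ The same bounds give $\pi_t(I)\to1.$ Let $\nu$ be the image of $\pi_t$ under projection onto $[1/2,1].$ By \eqref{laplace}, the integral in condition (iii) is at most $C_T\epsilon+o(1).$ As $\epsilon$ is arbitrary, (b) follows.
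\end{proof}

For Theorem \ref{thm2} we need a quantitative form of the extrapolation from the bulk to the edge.

\begin{lemma}
\label{ratio}
Let Assumption A hold with $\limsup M/a<1/2.$ There is $c\in(0,1/2)$ such that, with $\eta=n^{-c},$ all $F_0,F_1\in\cP$ with $nH^2(g_0,g_1)\leq A$ satisfy
\begin{equation}
\label{key}
|g_1(x)-g_0(x)|\leq\eta\,g_0(x)+\eta^2/n\qquad\text{for all }x\in\R^d.
\end{equation}
If $M/a\to0,$ this holds for every $c\in(0,1/2).$
\end{lemma}

\begin{proof}
Put $u=g_1-g_0$ and $g=g_0+g_1.$ Let $Q$ be the cube with centre $x$ and side $1/a.$ Treating $|x-y|\leq3a$ and $|x-y|>3a$ separately, we see that $\sup_Qg\leq Cg(x)+n^{-6}.$ Also $\int_Qu^2\leq2H^2(g_0,g_1)\sup_Qg.$ Expansion in Legendre polynomials shows that a polynomial $p$ of degree less than $q$ satisfies $p(x)^2\leq q^{2d}|Q|^{-1}\int_Qp^2.$ By \eqref{taylor} we conclude that
\begin{equation}
\label{point}
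|u(x)|\lesssim\sqrt{g(x)/n}+n^{-3}\qquad\text{for all }x.
\end{equation}

Choose $\theta>0$ and $0<\kappa<1/4$ with $\limsup M/a\leq\theta<1/2-\kappa.$ Put $v_0=1/2+\kappa$ and $v_1=1+\kappa.$ Take $\delta\leq\kappa/2$ from Lemma \ref{edge}, and set
\begin{equation*}
\rho=\delta/2,\qquad\epsilon=\kappa^2\rho/(48\pi^2).
\end{equation*}
We prove \eqref{key} with $c=\epsilon/3.$ If $g(x)>n^{-1+\epsilon},$ then \eqref{point} gives $|u(x)|\lesssim n^{-\epsilon/2}g(x).$ This suffices, because $g\leq2g_0+|u|.$

So suppose that $g(x)\leq n^{-1+\epsilon},$ and let $e$ and $v(y)$ be as in Lemma \ref{edge}. We move from $x$ towards the bulk, using
\begin{equation*}
k(x-\zeta ae-y)=k(x-y)\,n^{2\zeta v(y)-\zeta^2}.
\end{equation*}
Let $0\leq\zeta\leq\rho.$ By \eqref{edgebound}, the region $v(y)<v_0$ contributes at most $2n^{-1-\delta}$ to $g(x-\zeta ae).$ The region $v(y)>v_1$ contributes at most $2n^{-(v_1-\zeta)^2}\leq2n^{-1-\delta}.$ Define the entire function
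\begin{equation*}
\Psi(\zeta)=n\int_{\{v_0\leq v(y)\leq v_1\}}k(x-y)\,n^{2\zeta(v(y)-v_0)}(F_1-F_0)(dy).
\end{equation*}
For $0\leq\zeta\leq\rho$ we then have $g(x-\zeta ae)\leq5n^{-1+\epsilon+2\zeta v_1}$ and
\begin{equation}
\label{upsi}
\big|u(x-\zeta ae)-n^{-1+2\zeta v_0-\zeta^2}\Psi(\zeta)\big|\leq4n^{-1-\delta}.
\end{equation}
As $v_1-2v_0=-\kappa,$ inequality \eqref{point} yields $|\Psi(\zeta)|\lesssim n^{\epsilon/2-\kappa\zeta+\zeta^2}$ on this interval. As $2(v_1-v_0)=1,$ the definition yields $|\Psi(\zeta)|\leq n^{\epsilon+(\re\zeta)_+}$ for all complex $\zeta.$ Thus the subharmonic function $\varphi=\log|\Psi|/\log n-\epsilon$ satisfies
\begin{equation*}
\varphi(\zeta)\leq(\re\zeta)_+\ \text{ on }\mathbb C,\qquad\varphi(\zeta)\leq-\kappa\zeta/2\ \text{ on }[0,\rho].
\end{equation*}

Consider either quarter of the disc $|\zeta|<\rho$ in the right half-plane. The function $\varphi+\frac\kappa2\re\zeta$ is at most zero on its two straight sides and at most $2\rho$ on its arc. The harmonic measure of the arc at $\zeta$ is
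\begin{equation*}
\frac2\pi\Big|\arg\frac{\rho^2+\zeta^2}{\rho^2-\zeta^2}\Big|\leq\frac{4|\zeta|^2}{\pi\rho^2}.
\end{equation*}
By the maximum principle, $\varphi(\zeta)\leq-\frac\kappa2\re\zeta+3|\zeta|^2/\rho$ in the right half of the disc. In the left half $\varphi\leq0.$ Averaging over the circle of radius $r=\kappa\rho/(6\pi)$ gives
\begin{equation*}
\varphi(0)\leq-\frac{\kappa r}{2\pi}+\frac{3r^2}{2\rho}=-2\epsilon.
\end{equation*}
Hence $|\Psi(0)|\leq n^{-\epsilon},$ and \eqref{upsi} gives $|u(x)|\leq5n^{-1-\epsilon}\leq\eta^2/n.$ This proves the first statement.

Now let $M/a\to0$ and fix a small $\epsilon>0.$ For an arbitrary unit vector $e$ redefine
\begin{equation*}
\Psi(\zeta)=\int_{\{|y|\leq9M\}}\exp\big(\zeta a\,e\cdot y-|y|^2/2\big)(F_1-F_0)(dy).
\end{equation*}
For real $|\zeta|\leq2$ we have $u(\zeta ae)=k(\zeta ae)\Psi(\zeta)+O(n^{-6})$ and $g_i(\zeta ae)=n^{-\zeta^2+o(1)}.$ By \eqref{point}, $|\Psi|\leq n^{-1/2+\epsilon^2/2+o(1)}$ on $[-\epsilon,\epsilon].$ On the disc $|\zeta|\leq\sqrt{a/M}$ the definition gives $|\Psi|\leq n^{o(1)}.$ The radius of this disc tends to infinity. So the harmonic measure of $[-\epsilon,\epsilon]$ in the slit disc tends to one, uniformly on $|\zeta|\leq2.$ The maximum principle for $\log|\Psi|$ therefore extends the bound $n^{-1/2+\epsilon^2/2+o(1)}$ to $|\zeta|\leq2.$ Thus $|u|\leq n^{-1/2+\epsilon^2}g_0$ for $|x|\leq2a.$ For $|x|>2a$ we have $|u|\leq g\leq n^{-3}.$ This proves the second statement.
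\end{proof}

We also use Theorem 1.1 of \citet{zaitsev}. Combined with Strassen's theorem it implies the following. If $\xi_1,\ldots,\xi_m$ are independent centred vectors in $\R^p$ with $|\xi_i|\leq b,$ then for each $t>0$ they can be coupled with a centred normal vector $\Gamma,$ having the covariance of $\sum\xi_i,$ so that
\begin{equation}
\label{zaitsev}
P\Big(\Big|\sum_i\xi_i-\Gamma\Big|>t\Big)\leq Cp^3\exp\Big(-\frac t{Cp^3b}\Big).
\end{equation}
Here $C$ is an absolute constant.

\begin{proof}[Proof of Theorem \ref{thm2}]
Part (b) was established in the proof of Theorem \ref{thm1}. We show that $\Delta_n\lesssim\eta,$ with $\eta$ as in Lemma \ref{ratio}. This gives (a) and the upper bound in (c). We may replace $\cP$ by the set $\cN$ of Lemma \ref{net}.

Fix $F_0\in\cN$ and $m\leq n.$ We first compare $\cE_m$ and $\cW_m$ on the set of $F\in\cN$ with $nH^2(g_F,g_0)\leq A.$ Let $B$ and $p_F$ be as in the proof of Lemma \ref{net}, and put
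\begin{equation*}
D=\{x\in B:g_0(x)\geq\eta/n\},\qquad r_F=\Big(\frac{p_F-p_{F_0}}{g_0}-c_F\Big)1_D,
\end{equation*}
where the constant $c_F$ makes $\int r_Fg_0=0.$ By \eqref{key}, $|g_F-g_0|$ is at most $2\eta g_0$ on $D$ and at most $2\eta^2/n$ on $B\setminus D.$ With \eqref{taylor} this gives $|c_F|\lesssim\eta^2/n$ and
\begin{equation}
\label{rf}
|r_F|\leq3\eta,\qquad\|g_0(1+r_F)-g_F\|_1\lesssim\eta^2/n,\qquad n\int r_F^2g_0\leq CA.
\end{equation}
By \eqref{tv}, we may replace $g_F$ by $g_0(1+r_F)$ in both experiments at a cost $\lesssim\eta.$ Since $n\int r_F^4g_0\lesssim\eta^2,$ we may then replace the Gaussian drift by $(2+r_F)\sqrt{g_0}$ at the same cost. The likelihood ratios with respect to $F_0$ become
\begin{equation*}
\Lambda_F=\prod_{i=1}^m(1+r_F(X_i)),\qquad\Lambda_F'=\exp\Big(\Gamma(r_F)-\frac m2\int r_F^2g_0\Big).
\end{equation*}
Under $F_0,$ the Gaussian process $\Gamma(r)=\sqrt m\int r\sqrt{g_0}\,dW$ has the same covariance as $\sum_ir(X_i)$ on the span of the $r_F.$

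This span has dimension $p\leq q^d\lesssim1.$ Choose among the $r_F$ a basis whose determinant has maximal absolute value. By Cramer's rule every $r_F$ has coordinates in $[-1,1]$ in this basis. Apply \eqref{zaitsev} to the vector of basis functions, with $b=3\eta\sqrt p.$ We obtain a coupling $\mathbb P$ of the two experiments under $F_0$ such that, outside an event of probability $e^{-A^2},$
\begin{equation*}
\max_F\Big|\sum_ir_F(X_i)-\Gamma(r_F)\Big|\lesssim\eta.
\end{equation*}
For each $F,$ Bernstein's inequality and \eqref{rf} give $|\sum_ir_F(X_i)^2-m\int r_F^2g_0|\leq\eta A^3$ outside another event of probability $e^{-A^2}.$ Then also $\sum_i|r_F(X_i)|^3\lesssim\eta.$ Expanding the logarithm, we find $|\log\Lambda_F-\log\Lambda_F'|\lesssim\eta$ outside these two events. Since $\ex(\Lambda_F')^2\leq e^{CA},$ the Cauchy--Schwarz inequality yields
\begin{equation*}
\tfrac12\ex|\Lambda_F-\Lambda_F'|=\ex(\Lambda_F'-\Lambda_F)_+\lesssim\eta+(2e^{CA-A^2})^{1/2}\lesssim\eta.
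\end{equation*}
By sufficiency, the families $(\Lambda_F\,d\mathbb P)$ and $(\Lambda_F'\,d\mathbb P)$ are equivalent to the two modified experiments. So the local Le Cam distance is $\lesssim\eta,$ uniformly in $F_0.$

Now write $n=n_1+n_2$ with $n_1,n_2\geq n/3.$ Compute $\hat F$ from $\cE_{n_1},$ and apply the local kernels with $F_0=\hat F$ to the independent second part. By \eqref{mle},
\begin{equation*}
\Delta(\cE_{n_1}\otimes\cE_{n_2},\ \cE_{n_1}\otimes\cW_{n_2})\lesssim\eta.
\end{equation*}
Next compute $\hat F$ from $\cW_{n_2},$ and replace $\cE_{n_1}$ by $\cW_{n_1}$ in the same way. As $\cW_{n_1}\otimes\cW_{n_2}$ is equivalent to $\cW_n,$ we get $\Delta_n\lesssim\eta.$

It remains to prove the lower bounds in (c). Fix $j\geq5.$ Let $\mu$ be bounded away from zero, with $\mu\leq M/2$ and $(j+1)\mu^2\leq\log n.$ Take \eqref{pair} with $\epsilon=n^{-1/2}e^{-\mu^2/2}.$ Under $g_0,$ the variable $r=g_1/g_0-1$ is distributed as $\epsilon(e^{\mu Z-\mu^2/2}-1).$ Hence
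\begin{equation*}
n\,\ex|r|^i\leq C(e^{i\mu^2}/n)^{(i-2)/2}\leq C,\qquad2\leq i\leq j+1.
\end{equation*}
Since $\ex r=0$ and $r\geq-1/2,$ the conditions of Lemma \ref{skew} hold. Furthermore, $((1+r)^{1/3}-1)^3=r^3/27+O(r^4)$ and
\begin{equation*}
n\,\ex r^3=n\epsilon^3(e^{\mu^2}-1)^2(e^{\mu^2}+2)\geq cn^{-1/2}e^{3\mu^2/2}.
\end{equation*}
The term $n\,\ex r^4\leq Ce^{4\mu^2}/n$ is of smaller order, because $6\mu^2\leq\log n.$ Lemma \ref{skew} now gives
\begin{equation*}
\Delta_n^*\geq c\big(n^{-1/2}e^{3\mu^2/2}\big)^{(3j+3)/(3j+1)}.
\end{equation*}
As $\sigma_n$ is bounded, a small constant $\mu$ is admissible for every $j.$ This proves $\Delta_n^*\geq n^{-1/2-o(1)}.$ If $\tau_n$ is bounded along a subsequence, then for a large $j$ the choice $\mu^2=(\log n)/(j+1)$ is admissible along it. There $\Delta_n^*\geq cn^{-(3j-6)/(6j+2)},$ which excludes $\Delta_n=n^{-1/2+o(1)}.$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
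We keep the symbols $f_0,$ $y_n$ and $\omega_n$ for the rescaled objects. Then (a) reads $\omega_n\to0,$ and the ratio $y_n/\omega_n$ is unchanged. Let $\bar F_0$ and $\bar G_0$ be the survival functions of $f_0$ and $g_0=f_0*k.$ Since $\bar F_0$ is log-concave,
\begin{equation}
\label{tangent}
\bar F_0(y_n+t)\leq n^{-1}e^{-t/\omega_n},\qquad t\in\R.
\end{equation}

Suppose first that $\omega_n\geq c$ along a subsequence. With $\kappa=L-1$ put
\begin{equation*}
f_1=f_0\,\frac{1+\kappa1_{(y_n,\infty)}}{1+\kappa/n}.
\end{equation*}
Then $f_1\in\cP$ and $nH^2(g_0,g_1)\leq n\|f_1-f_0\|_1\leq2\kappa.$ The function $r=g_1/g_0-1$ takes values in $[-\kappa/n,\kappa].$ By \eqref{tangent}, $\bar G_0(y_n)\leq n^{-1}\ex e^{Z/\omega_n}\leq C/n.$ Under $f_0$ we have $P(Y>y_n,X>y_n)\geq1/(2n),$ and so $\int_{y_n}^\infty rg_0\geq c/n.$ H\"older's inequality on $(y_n,\infty)$ gives $\int r_+^3g_0\geq c/n.$ Hence $S\geq c,$ and Lemma \ref{skew} with $j=0$ shows that (c) fails.

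Now suppose that $\omega_n\to0.$ Then $y_n=o(\log n),$ so Lemma \ref{net} applies by \eqref{tangent}. Define $x_n$ and $b$ by $\bar G_0(x_n)=1/n$ and $b=ng_0(x_n).$ As before, it suffices to verify the conditions of Lemma \ref{scan}, this time for $\lambda(t)=(n/b)g_F(t/b).$

We claim that $b\to\infty.$ As $f_0$ decreases on the positive half-line, $n\bar F_0(y_n-1)\geq\min(1/\omega_n,n/2)\to\infty.$ So $n\bar G_0(y_n+t)\to\infty$ for every fixed $t,$ which means that $x_n-y_n\to\infty.$ For any $T>0$ we have $k(z)\geq T\,P(Z>z)$ when $z\geq T.$ Therefore $b\geq T(1-n\bar F_0(x_n-T)),$ and the right-hand side tends to $T$ by \eqref{tangent}. This proves the claim. In the other direction, $f_0\circ\bar F_0^{-1}$ is concave by log-concavity of $f_0.$ Jensen's inequality gives $g_0(x)\leq f_0(\bar F_0^{-1}(\bar G_0(x))),$ and so $b\leq1/\omega_n.$

Let $\beta(x)=-g_0'(x)/g_0(x)=\ex[x-Y|X=x],$ with conditional moments taken under $f_0.$ Then $\beta(0)=0$ and $\beta'(x)=1-\var[Y|X=x].$ As $g_0$ is log-concave, both $\beta'$ and the conditional variance lie in $[0,1].$ Consequently
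\begin{equation*}
\int_0^\infty e^{-\beta(x_n)s-s^2/2}ds\leq\frac{\bar G_0(x_n)}{g_0(x_n)}=\frac1b\leq\frac1{\beta(x_n)}.
\end{equation*}
Since $b\to\infty,$ this forces $\beta(x_n)/b\to1.$ The bound \eqref{second} holds for any distribution, so $\beta(x_n)\leq3a$ and $b\leq Ca.$ Also $x_n\leq y_n+\omega_n+a$ by \eqref{tangent}. Assumption B (ii) now gives
\begin{equation*}
t_n:=bx_n\leq y_n/\omega_n+1+Ca^2\leq C\log n.
\end{equation*}

The function $\lambda_0(t)=(n/b)g_0(t/b)$ is log-concave and decreasing on $[0,\infty),$ with $\lambda_0(t_n)=1$ and $\int_0^{t_n}\lambda_0=n/2-1.$ Hence $\lambda_0(0)\geq cn/\log n,$ and by log-concavity
\begin{equation}
\label{chord}
\lambda_0(t_n-s)\geq e^{cs}\quad(0\leq s\leq t_n),\qquad\lambda_0(t_n+s)\leq e^{-s/2}\quad(s\geq0).
\end{equation}
The derivative $(\log\lambda_0)'$ decreases from $0$ at the origin to $-1+o(1)$ at $t_n,$ and $|(\log\lambda_0)''|\leq b^{-2}.$

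If $F\in\cP$ has density $f,$ then $\lambda(t)=\lambda_0(t)R(t/b),$ where $R(x)=\ex[(f/f_0)(Y)|X=x]$ lies in $[1/L,L].$ For $i=1,2,$
\begin{equation*}
R^{(i)}(x)=\ex\big[\big((f/f_0)(Y)-R(x)\big)\big(Y-\ex[Y|X=x]\big)^i\,\big|\,X=x\big],
\end{equation*}
so that $|R'|,|R''|\leq L.$ By \eqref{chord}, $t_\lambda=t_n+O(1)$ and condition (ii) of Lemma \ref{scan} holds. The bounds on $\lambda_0(0)$ and on the derivatives give condition (i). Finally, $(\log\lambda)'\to-1$ uniformly within any bounded distance of $t_n.$ Thus $\lambda(t_\lambda+s)\to e^{-s}$ locally uniformly in $s$ and uniformly in $F.$ Together with the second bound in \eqref{chord}, this gives condition (iii) with $\nu=\delta_1.$ Hence (a) implies (b), and the proof is complete.
\end{proof}

\end{document}
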